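# A Short Proof of the Social Cost Guarantees in Smart Route Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the assignment of routes to $n$ drivers in a capacitated road network. The main guarantees of Serafino et al. state that, under their deviation on capacious path (DoCP) assumption, Serial Dictatorship is $(2^n-1)$-approximate and Random Serial Dictatorship is $n$-approximate. We derive both from one observation: under DoCP, a driver who blocks another was not blocked herself. The proof takes a few lines and uses no induction and no auxiliary instances. Under the same assumption, it improves $2^n-1$ to $2n-1$. Neither $2n-1$ nor $n$ can be lowered if one-way roads and arbitrary tie-breaking are allowed.

## 1 Introduction

A route guidance system has to share limited road capacity among drivers who may lie about their destinations. A natural way to do so without payments is to serve the drivers one at a time, giving each a shortest route that is still available. This mechanism is Serial Dictatorship (SD). When the ordering is uniformly random, it is called Random Serial Dictatorship (RSD).

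Serafino, Ventre, Tran-Thanh, Zhang, An and Jennings [7] compare the total distance travelled under these mechanisms with the optimum. Their central result is a pair of guarantees under an assumption called DoCP: SD is $(2^n-1)$-approximate [7, Theorem 4], and RSD is $n$-approximate [7, Theorem 8]. The two are argued by separate inductions, each involving the optima of smaller instances. We instead compare every driver directly with one fixed optimum, and obtain both guarantees by summing a single inequality.

Section 2 reviews earlier work, and Section 3 sets up the model. In Section 4 we state DoCP, prove the inequality (Lemma 1), and deduce that SD is $(2n-1)$-approximate under DoCP (Theorem 1). In Section 5 we deduce that RSD is $n$-approximate when DoCP holds for the orderings it can draw (Theorem 3). These three short proofs are the whole argument. The Appendix contains only examples. They show that both ratios are tight if one-way roads and arbitrary tie-breaking are allowed (Theorems 2 and 4), and that a natural relaxation of DoCP destroys the guarantee for RSD.

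## 2 Related Work

The ratios $2^n-1$ and $n$ come from metric matching. There the first is due to Kalyanasundaram and Pruhs [6]. The second was proved by Caragiannis et al. [2], with a short induction, and also by Gairing and Klimm [4]. Anari et al. [1] analyse a truncated form of RSD, and Charikar et al. [3] show that the ratio of RSD for matching is $\Omega(n/\sqrt{\log n})$. These results do not assume DoCP, and we do not reprove them.

The only earlier arguments we know for traffic assignment are those of [7], which adapt the inductive approach. For RSD this requires a bound on how much the optimum grows when the first agent is served. A matched item displaces at most one agent, but a path can displace many, and the bound used in [7] can fail even under DoCP (Appendix A.2). Our proof has no such step.

The detour defined below and the estimate of its length are taken from [7]. The distinction between blocked and unblocked agents, and the corresponding estimate along a chain of blocked agents, already appear in [2]. What we add is that DoCP cuts every such chain after one step, and that this fact alone gives both guarantees.

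## 3 Model and Preliminary Definitions

As in [7], we work on a static network. This is a directed graph $G=(V,E)$ with positive integer capacities $c(e)$ and positive weights $w(e)$. If both $(u,v)$ and $(v,u)$ are edges, they have equal weights and equal capacities, and their loads are counted separately. The weight $w(P)$ of a path is the sum of the weights of its edges.

There are $n$ agents, and agent $a_i$ travels from $O_i$ to $D_i$. An *allocation* gives each $a_i$ a simple $O_i$–$D_i$ path $P_i$, so that each edge $e$ lies on at most $c(e)$ of the paths. Its *social cost* is $SC=\sum_i w(P_i)$. Fix an allocation $(P_1^*,\dots,P_n^*)$ of minimum social cost, and write

$$o_i=w(P_i^*),\qquad OPT=\sum_i o_i .$$

This is the benchmark used in the proofs of both guarantees in [7]. A mechanism is *$\rho$-approximate* if its expected social cost is at most $\rho\cdot OPT$.

The model of [7] also lets an agent switch to a shorter path left free by the others. No agent can do so in a minimum-cost allocation or in an output of SD, so this option plays no part below.

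## 4 Deterministic Mechanisms

**Definition 1.** Given an ordering $\prec$, mechanism SD serves the agents in turn. An edge $e$ is *open* while fewer than $c(e)$ assigned paths use it, and *closed* afterwards. A walk is open if all its edges are. At her turn, $a_i$ receives an open $O_i$–$D_i$ path $P_i$ of minimum weight, with ties broken arbitrarily.

Agent $a_i$ is *blocked* if some edge $e$ of $P_i^*$ is closed at her turn. In that case $c(e)$ earlier agents use $e$, whereas the optimum sends at most $c(e)-1$ agents other than $a_i$ over $e$. Hence some earlier user $a_j$ of $e$ has $P_j\ne P_j^*$. We say that any such $a_j$ *blocks* $a_i$.

Let $\alpha$ and $\beta$ be the first and last nodes of $P_i^*$ on $P_j$. The *detour* of $a_i$ through $a_j$ is the walk

$$\Gamma_i^j:\quad O_i\xrightarrow{\;P_i^*\;}\alpha\xrightarrow{\;P_j\text{ reversed}\;}O_j\xrightarrow{\;P_j^*\;}D_j\xrightarrow{\;P_j\text{ reversed}\;}\beta\xrightarrow{\;P_i^*\;}D_i .$$

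**Definition 2 (DoCP [7]).** Whenever $a_j$ blocks $a_i$, the edges of $\Gamma_i^j$ exist and, just after the turn of $a_j$, each has enough unused capacity for all the agents who follow $a_j$.

This is the postulate spelled out after Definition 2 of [7]. Remark 1 below covers the other forms in which that paper words or uses it.

**Lemma 1.** *Under DoCP, every agent $a_i$ satisfies*

$$w(P_i)\le o_i+2\sum_{j\prec i}o_j .\tag{1}$$

*Proof.* If $a_i$ is not blocked, then $w(P_i)\le o_i$. Otherwise let $a_j$ block $a_i$. By DoCP, $\Gamma_i^j$ is still open at the turn of $a_i$.

The detour contains $P_j^*$, and closed edges never reopen. So $P_j^*$ was open at the earlier turn of $a_j$, which gives $w(P_j)\le o_j$.

The detour also contains a simple $O_i$–$D_i$ path, each of whose edges lies on $P_i^*$, on $P_j^*$, or on the reversal of $P_j$. Therefore

$$w(P_i)\le o_i+o_j+w(P_j)\le o_i+2o_j .\qquad\square$$

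**Theorem 1.** *Under DoCP, SD is $(2n-1)$-approximate, and in particular $(2^n-1)$-approximate.*

*Proof.* By (1), the first agent pays at most $OPT$, and each of the other $n-1$ agents pays at most $2\,OPT$. $\square$

**Remark 1.** We compare Definition 2 with the text of [7].

(i) The capacity printed there is $n-|\{a_k:a_j\prec a_k\}|$, while the sentence explaining it asks for room for all agents after $a_j$. We follow the sentence. We use only its consequence that a blocked agent has an open detour at her turn, which is also what the proof of [7, Theorem 4] draws from DoCP.

(ii) The one-sentence form of the assumption [7, Definition 2] places the spare capacity on every assigned path $P_j\ne P_j^*$. Read literally, this keeps such paths open at all later turns, so nobody is blocked. It is therefore a special case of our Definition 2.

(iii) The proof of [7, Theorem 4] compares $a_i$ with an optimum for the agents up to $a_i$ only. If DoCP is stated for these optima, the proof of Lemma 1 applies to each of them. Each costs at most $OPT$, so Theorem 1 is unchanged.

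(iv) One might require only that some $O_i$–$D_i$ path inside the walk $\Gamma_i^j$ be open. Then $w(P_i)\le o_i+o_j+w(P_j)$ still holds. Substituting (1) for $a_j$ gives (1) for $a_i$, so the lemma follows by induction along the ordering.

For $n\ge3$, Theorem 1 contradicts the claim that $2^n-1$ is tight under DoCP [7, Theorem 5]. The instance given for that claim does not satisfy DoCP. In it $a_2$ blocks $a_3$, but $\Gamma_3^2$ contains the optimal edge of $a_2$, which $a_1$ has already closed. The following statement, proved in the Appendix, takes its place.

**Theorem 2.** *For every $n\ge2$ and $\delta>0$, there are an instance with one-way roads, a tie-breaking rule and an ordering for which DoCP holds and SD costs at least $(2n-1-\delta)\,OPT$.*

## 5 Randomized Mechanisms

**Definition 3.** Mechanism RSD runs SD on a uniformly random ordering.

DoCP is a condition on runs of SD. Assuming it for RSD thus means assuming it for each ordering, relative to the fixed optimal allocation.

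**Theorem 3.** *Under DoCP, the expected cost of each agent in RSD is at most $OPT$. In particular, RSD is $n$-approximate.*

*Proof.* Every other agent precedes $a_i$ with probability $1/2$. Taking expectations in (1) gives

$$\mathbb E[w(P_i)]\le o_i+2\sum_{j\ne i}\tfrac12\,o_j=OPT .\qquad\square$$

The matching lower bound is proved in the Appendix.

**Theorem 4.** *For every $n\ge2$ and $\delta>0$, there are an instance with one-way roads and a tie-breaking rule for which DoCP holds in every ordering and RSD has expected cost at least $(n-\delta)\,OPT$.*

## 6 Conclusions

Under DoCP, an agent pays at most her own optimal cost plus twice the optimal cost of one predecessor. Both approximation guarantees of [7] follow at once, the deterministic one with a linear ratio. Our tight examples use one-way roads and ties between shortest paths. We leave open whether the ratios improve when either is excluded.

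## References

1. Anari, N., Charikar, M., Ramakrishnan, P.: Distortion in metric matching with ordinal preferences. arXiv:2305.12119 (2023)
2. Caragiannis, I., Filos-Ratsikas, A., Frederiksen, S.K.S., Hansen, K.A., Tan, Z.: Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. In: WINE 2016, pp. 236–250. arXiv:1602.08023
3. Charikar, M., Haqi, A., Hastings, J., Huang, Y., Ramakrishnan, P.: Sublinear metric distortion for matching. arXiv:2611.05777 (2026)
4. Gairing, M., Klimm, M.: Greedy metric minimum online matchings with random arrivals. Operations Research Letters 47(2), 88–91 (2019)
5. Harks, T., Hoefer, M., Schewior, K., Skopalik, A.: Routing games with progressive filling. arXiv:1308.3161 (2013)
6. Kalyanasundaram, B., Pruhs, K.: Online weighted matching. Journal of Algorithms 14(3), 478–488 (1993)
7. Serafino, P., Ventre, C., Tran-Thanh, L., Zhang, J., An, B., Jennings, N.: Social cost guarantees in smart route guidance. arXiv:1906.06617 (2019)

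## A Appendix

Nothing here is needed for Theorems 1 and 3. The examples combine the doubling distances and groups of agents of [2,6,7] with a familiar device from routing: one path that cuts across many parallel routes (see, e.g., [5]).

### A.1 A Family of Instances

Fix integers $L,b\ge1$ and a real $0<\varepsilon<1$, and put $n=Lb+1$.

A *gadget* has nodes $x_0,\dots,x_{2b+1}$ and the following one-way edges:

- $b$ *lanes* $(x_{2k-1},x_{2k})$, for $k=1,\dots,b$, each of capacity 1;
- all edges $(x_p,x_q)$ with $p$ even, $q$ odd and $p<q$, except $(x_0,x_{2b+1})$, each of capacity $n$.

Every edge $(x_p,x_q)$ has weight $(q-p)\varepsilon/(2b+1)$. Thus all $x_0$–$x_{2b+1}$ paths have weight $\varepsilon$, and they correspond bijectively to the nonempty sets of lanes.

The instance $I(L,b)$ has nodes $s_0,\dots,s_L,t$ and a one-way edge $(s_0,t)$ of weight $1+2\varepsilon$. For each $\ell=1,\dots,L$, it has a two-way road of weight $2^{\ell-1}$ between $s_{\ell-1}$ and $s_\ell$, and a separate gadget $H_\ell$ from $s_\ell$ to $t$. All edges other than lanes have capacity $n$.

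Every agent travels to $t$. One agent, of *level* 0, starts at $s_0$. For each $\ell\ge1$, there are $b$ agents of level $\ell$, who start at $s_\ell$ and each *own* a different lane of $H_\ell$. The path $B_\ell=(s_\ell,s_{\ell-1},\dots,s_0,t)$ has weight $2^\ell+2\varepsilon$ and always has room for all remaining agents.

*The optimum.* There are only $n-1$ lanes, so some agent must use $(s_0,t)$. Every other agent pays at least $\varepsilon$. It is therefore optimal to send the level-0 agent along $B_0$ and every other agent through her own lane alone. This gives $OPT=1+(n+1)\varepsilon$.

*Tie-breaking.* An agent takes the path through her own lane alone if it is open. Otherwise she takes a shortest open path with as many lanes as possible.

*The run of SD.* In any ordering, the following invariant holds for an index $f$ that starts at 0. All lanes of $H_1,\dots,H_f$ are closed, and in later gadgets a lane is closed exactly when its owner has been served. To verify it, consider the turn of an agent of level $\ell$.

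1. If $\ell>f$, she takes her own lane.
2. If $\ell=f<L$ and $H_{f+1}$ has an open lane, she passes through all its open lanes at cost $2^\ell+\varepsilon$. We then increase $f$ by one.
3. Otherwise no gadget of index at most $\ell+1$ has an open lane. A path through a later gadget costs more than $3\cdot2^\ell>w(B_\ell)$, so she takes $B_\ell$.

A blocked agent of level $\ell$ thus has exactly one blocker, namely the agent $a_j$ of level $\ell-1$ who raised $f$ to $\ell$. Here $\alpha=s_\ell$ and $\beta=t$, so the detour is the edge $(s_\ell,s_{\ell-1})$ followed by $P_j^*$.

### A.2 Omitted Proofs

*Proof of Theorems 2 and 4.* Take $I(1,n-1)$. Every detour equals $B_1$, so DoCP holds in every ordering. Suppose that $r$ agents follow the level-0 agent. She pays more than 1, and each of them takes $B_1$, so $SC\ge1+2r$. Serving her first gives $SC\ge2n-1$. In a uniformly random ordering $\mathbb E[r]=(n-1)/2$, so $\mathbb E[SC]\ge n$. Finally, $OPT\to1$ as $\varepsilon\to0$. $\square$

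The same instance shows the difficulty with the induction for RSD in [7]. That argument asserts that, once the first agent takes a shortest path $\pi$, the remaining instance has optimum at most $OPT+w(\pi)$. If the level-0 agent is first, the remaining optimum is $(n-1)(2+2\varepsilon)$, whereas $OPT+w(\pi)=2+(n+2)\varepsilon$. The former is larger for every $n\ge3$.

### A.3 Nested Detours

One could try to admit the exponential example of [7] by weakening DoCP. When the blocker $a_j$ is herself blocked, replace the leg $P_j^*$ of $\Gamma_i^j$ by her own detour, recursively. Then require spare capacity only on these *nested* detours. Under this weaker assumption, the guarantee for RSD is false.

**Proposition 1.** *For infinitely many $n$, there are an instance with one-way roads and a tie-breaking rule for which the nested assumption holds in every ordering and RSD has ratio $2^{\Omega(n^{1/3})}$.*

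*Proof.* Take $I(L,b)$ with $b=(L+1)^2$ and $\varepsilon=1/(n+1)$, so that $OPT=2$. The nested detour of a blocked agent of level $\ell$ is $B_\ell$, so the nested assumption holds.

Generate the ordering from independent uniform arrival times in $[0,1]$. Cut this interval into equal slots numbered $0,\dots,L$. The level-0 agent arrives in slot 0 with probability $1/(L+1)$. For each $\ell\ge1$, the probability that no agent of level $\ell$ arrives in slot $\ell$ is at most $e^{-b/(L+1)}=e^{-(L+1)}$. Hence, with probability at least

$$\frac{1-Le^{-(L+1)}}{L+1}\ge\frac1{2(L+1)},$$

there are agents $g_0\prec g_1\prec\dots\prec g_L$ with $g_\ell$ of level $\ell$.

In this event, $f\ge\ell$ at the turn of $g_\ell$, by induction on $\ell$. Indeed, if $f=\ell<L$ at that turn, the lane of $g_{\ell+1}$ is still open, so $f$ increases. Consequently $g_L$ takes $B_L$ and pays more than $2^L$. The ratio is therefore at least $2^L/(4(L+1))$, where $n=L(L+1)^2+1$. $\square$
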